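# Exact Limits of Search in Infinitely Many-Armed Bandits: Unknown Reservoirs and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reward of the arm recommended by a learner who draws Gaussian arms from an arbitrary nonnegative, possibly unbounded, reservoir. We give an anytime algorithm, **PES**, that does not know the reservoir. With about $T\log T/\sqrt{8\pi e}$ pulls, it matches on every reservoir the best algorithm that knows the reservoir and has $T$ pulls. No algorithm achieves a smaller constant. **PES** explores by pessimism: it keeps an arm while its empirical mean exceeds one standard error. Its optimality follows from a sharp inequality for stopping times. We also find the exact large-noise limit of the optimal success probability for every Pareto reservoir $\lambda_\eta=\eta^{-\alpha}$. Search is all-or-nothing when $\alpha\ge1/2$. At $\alpha=1/2$, with noise level $\zeta$ and budget $x\zeta^2$, the limit is $1-\exp(-\sqrt{2\pi e}\,x)$.

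## 1 Introduction

A learner with many more candidates than trials must decide how long to examine each one. Rare and excellent candidates call for many short examinations, while common and slightly better ones call for a few long ones. The right choice depends on the population, which is usually unknown. We determine exactly what this ignorance costs, and what an informed learner can achieve when the population is heavy-tailed.

We use the model of Pilliat [16]. Each arm $a\ge1$ has an independent uniform rank $\gamma(a)$ and mean $\mu_a=\lambda_{\gamma(a)}$, where $\lambda$ is nonincreasing. The means are thus independent draws from a reservoir $\mathcal D$. Arm $a$ yields rewards
$$X_{a,s}=\mu_a+\varepsilon_{a,s},\qquad \varepsilon_{a,s}\overset{\text{iid}}{\sim}\mathcal N(0,\zeta^2),$$
where $\zeta$ is known. Our only assumption on $\mathcal D$ is that it is supported on $[0,\infty)$, as in all the examples of [16]. At each time $t$, the learner pulls one arm and recommends an arm $\hat r_t$.

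Simple regret is undefined for unbounded reservoirs, so we follow [16] and evaluate the reward $\mu_{\hat r_t}$. Our benchmark is
$$\pi_T(y)=\sup\ \mathbb P(\mu_{\hat r_T}\ge y),$$
where the supremum is over all algorithms. This *oracle* may depend on $\mathcal D$, on $T$ and on the level $y$.

**Definition 1 (matching the oracle).** An algorithm *$\epsilon$-matches budget $T$ at time $t$* if, for every reservoir on $[0,\infty)$ and every $y\ge\epsilon\zeta/\sqrt T$,
$$\mathbb P\big(\mu_{\hat r_t}\ge(1-\epsilon)y\big)\ge(1-\epsilon)\,\pi_T(y).$$

The excluded levels are a small fraction of the standard error obtained by spending all $T$ pulls on one arm. At every other level, the definition compares the two reward distributions, including their far tails.

### 1.1 Related Work

For bounded reservoirs, rates are known up to logarithmic factors under tail conditions [6], and there are guarantees without such conditions [3, 15, 19]. Pilliat [16] treats unbounded reservoirs, with an overhead of order $\log^4(t/\delta)$. That paper derives upper bounds for Pareto reservoirs, finds a change of behavior at $\alpha=1/2$, and conjectures that the bounds are nearly tight. It also observes empirically that ranking arms by a lower confidence bound with a constant parameter works well. Heavy-tailed priors were studied for nonadaptive experiments in [2].

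For a known two-point reservoir, the classical method repeats a sequential probability ratio test [7, 13]. With unknown parameters, the algorithms of [9, 12] lose a logarithmic factor, and [9] asks whether this is necessary. A logarithmic loss is unavoidable, up to constants, in finite-armed best-arm identification [5]. Gong and Sellke [11] obtain an exact constant in a different regime, where the error probability tends to zero.

Several of our tools are classical. Square-root boundaries were analyzed by Breiman [4] and Shepp [18]. Davis [8] used self-similar potentials to prove sharp inequalities for stopping times. Mixtures of likelihood ratios and time inversion are standard in sequential analysis [14, 17]. Keeping a number of arms proportional to $1/n$ after $n$ pulls is the schedule of Successive Rejects [1]. Our final selection is a knockout tournament, as in [10].

### 1.2 Contributions

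First, we determine the price of not knowing the reservoir, over all nonnegative reservoirs: the budget is multiplied by $\log T/\sqrt{8\pi e}$. The upper bound is anytime, and the lower bound covers algorithms that know the horizon. At equal budgets, the largest fraction of the oracle's expected reward that can be guaranteed is asymptotic to $\sqrt{8\pi e}/\log t$.

Second, we prove a sharp inequality that limits how well one stopping rule can detect all effect sizes together.

Third, we find the exact large-noise limit of $\pi_t(y)$ for every Pareto reservoir. This proves the optimality conjectured in [16] in the noise-dominated regime, with no logarithmic gap.

Our comparison allows a factor $1-\epsilon$ in the reward, so it does not address simple regret near the endpoint of a bounded reservoir. The guarantees hold at each time separately. We have not optimized lower-order terms.

### 1.3 Technical Overview

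Viewed as a function of $s=1/n$, the empirical mean of an arm after $n$ pulls is a Brownian motion started at the true mean $u$. The martingale $x^2-s$ vanishes on the one-standard-error boundary $x=\sqrt s$. Optional stopping then gives both the probability of keeping an arm of mean $u$ forever and the cost of an arm of mean zero.

For the converse, we construct a potential whose expected increase per pull is at most $\sqrt{2\pi e}$. It dominates the large values of the likelihood ratio, integrated over effect sizes with weight $2u^{-3}$. This weight is the Pareto density at $\alpha=1/2$, which is why one constant governs both problems.

## 2 Main Results

Let $\phi$ be the standard normal density, and set
$$\kappa=1/\phi(1)=\sqrt{2\pi e},\qquad 2\kappa=\sqrt{8\pi e}\approx8.27 .$$

**Theorem 2.1.** For every $\epsilon\in(0,1)$, there are a constant $C_\epsilon$ and a tuning of the anytime algorithm **PES** of Section 3 such that, for every $T\ge1$, **PES** $\epsilon$-matches budget $T$ at all times
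$$t\ge(1+\epsilon)\frac{T\log T}{\sqrt{8\pi e}}+C_\epsilon T .$$

The constant cannot be improved, even on two-point reservoirs.

**Theorem 2.2.** Fix $x>0$ and let $T\to\infty$. For $u\in I_T=[\log T/\sqrt T,\ 1/\log T]$, let $\mathcal D_u$ put mass $\eta=2x/(Tu^2)$ at $\zeta u$ and the remaining mass at $0$.

1. Uniformly over $u\in I_T$, the oracle for $\mathcal D_u$ satisfies $\pi_T(\zeta u)\to1-e^{-x}$.
2. For every algorithm and every $t\ge T$, there is $u\in I_T$ such that, under $\mathcal D_u$,
$$\mathbb P(\mu_{\hat r_t}>0)\le1-\exp\Big(-(1+o(1))\,x\,\frac{\sqrt{8\pi e}\;t}{T\log T}\Big).$$
The $o(1)$ term depends only on $x$ and $T$.

Taking $x$ small shows that $\epsilon$-matching budget $T$ requires $t\ge(1-\epsilon-o(1))\,T\log T/\sqrt{8\pi e}$.

The source of the constant is a statement about one arm. Write $P_u$ and $E_u$ for the law and expectation when this arm has mean $u$ and unit noise. A *stopping rule* is a possibly randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ of its rewards, interpreted as the time at which the arm is discarded.

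**Theorem 2.3.** Every stopping rule satisfies
$$\int_0^\infty P_u(\tau=\infty)\,\frac{2\,du}{u^3}\le\sqrt{2\pi e}\;E_0\tau,$$
and the constant is best possible.

Finally, consider the Pareto reservoir $\lambda_\eta=\eta^{-\alpha}$. Put $p=1/\alpha$, $d=(p-2)_+$ and $\nu(du)=pu^{-p-1}du$ on $(0,\infty)$. Define
$$c_\alpha=\sup_{z>0}\ \sup_{\tau:\,0<E_0\tau<\infty}\ \frac{z^d\int_z^\infty P_u(\tau=\infty)\,\nu(du)}{E_0\tau}.\tag{1}$$

**Theorem 2.4.** For every $\alpha>0$ we have $0<c_\alpha<\infty$, and $c_{1/2}=\sqrt{2\pi e}$. Let $\zeta\to\infty$ and $y\to\infty$ with $y/\zeta\to0$. Fix $x>0$, and suppose that
$$t\sim\begin{cases}x\,\zeta^2y^{1/\alpha-2}&\text{if }\alpha\le1/2,\\ x\,\zeta^{1/\alpha}&\text{if }\alpha\ge1/2.\end{cases}$$
Then $\pi_t(y)\to1-\exp(-c_\alpha x)$.

The four theorems are proved in Appendix A.

## 3 Algorithms

Dividing all rewards by $\zeta$, we assume that $\zeta=1$, except when discussing Pareto reservoirs.

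**Screening.** Join the partial sums of an arm's rewards by independent simulated Brownian bridges. The resulting path $W$ is a Brownian motion whose drift is the mean of the arm. This interpolation uses no pulls and removes overshoots from the analysis. Let
$$h(s,x)=(x^2-s)\,\mathbf 1\{x>\sqrt s\}.$$

> **Algorithm 1: Screening one arm, with parameter $c$**
>
> 1. Pull the arm once. Keep it with probability $\min\{1,c\,h(1,W(1))\}$. Otherwise discard it and set $\sigma=1$.
> 2. If it is kept, let $\sigma=\inf\{v\ge1:W(v)\le\sqrt v\}$, and discard it after $\lceil\sigma\rceil$ pulls.

The arm is *alive at depth $v$* if $\sigma>v$. Step 2 asks that the lower confidence bound $\overline X-\sqrt{\beta/n}$ stay positive, with $\beta=1$. The coin in step 1 keeps the rule efficient for arms whose mean is comparable to the noise.

**Selection.** The procedure Knockout$(m)$ pairs the remaining arms in rounds $j=0,1,\dots$, giving a bye to any unpaired arm. Both arms of a pair receive $\lceil m(3/2)^j\rceil$ new pulls, and the one with the larger average advances.

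> **Algorithm 2: Pessimistic Exploration by Screening (PES)**
>
> **Require:** $\epsilon\in(0,1)$ and an integer $\omega\ge10$. Set $c=1/(2\omega^2)$.
>
> For $k=0,1,\dots$, run the following stage with $T=T_k=\lceil\omega(1+\epsilon)^k\rceil$.
>
> 1. Screen arms $1,\dots,\omega^2T$ in parallel, one depth at a time. Let $A_n$ be the number alive at depth $n$.
> 2. Stop at the first depth $n_*\ge1$ such that $A_{n_*}>(1+\epsilon)T/(2\kappa n_*)$ or $n_*=\lfloor T/\omega\rfloor$.
> 3. Output the winner of Knockout$(\omega^2n_*)$ among the arms alive at depth $n_*$, or arm 1 if there are none.

Each arm has a single screening record, made of its coin, rewards and bridges. All stages share this record and extend it only when needed. Knockout pulls are not added to it. Sharing the record avoids the constant-factor loss of a doubling trick.

We show below that stage $k$ ends by time
$$t_k=\frac{(1+\epsilon)T_k(1+\log T_k)}{2\kappa}+17\omega^4\sum_{i\le k}T_i.\tag{2}$$
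For $t_k\le t<t_{k+1}$, **PES** recommends the output of stage $k$. Before $t_0$, it recommends arm 1.

To state the guarantee of a stage, define
$$\psi_T(u)=2+(u\wedge2)\sqrt T+\tfrac12T(u\wedge2)^2,\qquad\Psi_T(y)=\int_{[y,\infty)}\psi_T\,d\mathcal D .$$

**Proposition 3.1.** For every $\epsilon$, if $\omega$ is large enough, then for every reservoir, every stage $T$ and every $y\ge\epsilon/\sqrt T$, the output $\hat r$ of the stage satisfies
$$\mathbb P\big(\mu_{\hat r}\ge(1-\epsilon)y\big)\ge(1-\epsilon)(1-e^{-Q}),\qquad Q=\max\Big\{(1-\epsilon)\Psi_T(y),\ \frac\omega{10}\mathcal D([y,\infty))\Big\}.$$

## 4 Implications of the Main Theorems

### 4.1 Expected Simple Reward

Let $V_t^*(\mathcal D)$ be the supremum of $\mathbb E\mu_{\hat r_t}$ over all algorithms.

**Corollary 4.1.** Taking the infimum over nonnegative reservoirs with finite positive mean,
$$\sup_{\text{algorithms}}\ \inf_{\mathcal D}\ \frac{\mathbb E\,\mu_{\hat r_t}}{V_t^*(\mathcal D)}\sim\frac{\sqrt{8\pi e}}{\log t}\qquad(t\to\infty).$$

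*Proof.* For the upper bound, apply Theorem 2.2 with $T=t$, and then let $x\to0$.

For the lower bound, follow **PES** with probability $1-\epsilon$, and recommend a fresh arm otherwise. Let $T$ be the stage in use at time $t$, and put $\rho=T/t$ and $y_0=\epsilon/\sqrt T$. By (2), $\rho\to0$ and, for large $t$, $\rho\ge(1-O(\epsilon))2\kappa/\log t$.

Since $\psi_T\ge\rho\psi_t$, Proposition 3.1 gives, for large $t$ and all $y>0$,
$$\mathbb P\big(\mu_{\hat r_t}\ge(1-\epsilon)y\big)\ge(1-O(\epsilon))\,\rho\,\min\{1,\Psi_t(y\vee y_0)\}+\epsilon\,\mathcal D([y,\infty)).$$
For large $t$ we also have $\psi_t(y_0)\le\epsilon/\rho$. The right side is therefore at least $(1-O(\epsilon))\rho\min\{1,\Psi_t(y)\}$.

By Lemma A.4 below, $\pi_t(y)\le\min\{1,\Psi_t(y)\}$. This also holds when $\mathcal D([y,\infty))>1/2$, since then $\Psi_t(y)>1$. Integrate over $y$ and let $\epsilon\to0$. ∎

### 4.2 Applications to Pareto Reservoirs

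A reward of at least $y=\eta^{-\alpha}$ is the same as a rank of at most $\eta$. Theorem 2.4 therefore gives the following budgets for the oracle, for fixed $\delta\in(0,1)$, as $\zeta\to\infty$ with $\zeta^{-1/\alpha}\ll\eta\ll1$.

| Reservoir | Asymptotic budget to reach rank $\eta$ with probability $1-\delta$ |
|---|---|
| Pareto, $\alpha<1/2$ | $\zeta^2\eta^{2\alpha-1}\log(1/\delta)/c_\alpha$ |
| Pareto, $\alpha=1/2$ | $\zeta^2\log(1/\delta)/\sqrt{2\pi e}$ |
| Pareto, $\alpha>1/2$ | $\zeta^{1/\alpha}\log(1/\delta)/c_\alpha$ |

For $\alpha\ne1/2$, we know $c_\alpha$ only through the one-arm problem (1).

**Lighter tails.** When $\alpha<1/2$ and $\zeta^2\ll t\ll\zeta^{1/\alpha}$, the best rank attainable at time $t$ with confidence $1-\delta$ is asymptotic to
$$\Big(\frac{\zeta^2\log(1/\delta)}{c_\alpha t}\Big)^{1/(1-2\alpha)}.$$
This is the rate found in [16], with its polylogarithmic factor replaced by the exact constant.

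**Heavier tails.** When $\alpha\ge1/2$, the budget does not depend on $\eta$. Reaching a reward of $\log\log\zeta$ costs asymptotically as much as reaching $\zeta/\log\zeta$. The abrupt transition suggested in [16] is thus a property of the problem itself.

**The critical tail.** When $\alpha=1/2$, adaptation is free at levels $y=\zeta^{o(1)}$ with $y\to\infty$. Indeed, let $t\sim x\zeta^2$ and $\tilde y=\max\{y/(1-\epsilon),\log\zeta\}$. The stage in use has $T\ge(1-O(\epsilon))\kappa x\zeta^2/\log\zeta$. In units of $\zeta$,
$$\Psi_T(\tilde y/\zeta)\ge T\zeta^{-2}\log(\zeta/\tilde y)\ge(1-O(\epsilon))\kappa x$$
for large $\zeta$. By Proposition 3.1, **PES** attains the oracle's limit $1-e^{-\kappa x}$ up to $O(\epsilon)$, with the same budget.

## A Proofs

### A.1 Key Estimates

The following four lemmas are proved in Appendix B. Let $Z\sim\mathcal N(0,1)$ and $f(z)=\mathbb E\,h(1,z+Z)$. The function $f$ is continuous and nondecreasing, it has Gaussian decay at $-\infty$, and $f(0)=\phi(1)=1/\kappa$.

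**Lemma A.1 (screening).** Let $c\le1/200$ and $v\ge1$. Then $P_u(\sigma>v)$ is nondecreasing in $u\in\mathbb R$, and
$$P_u(\sigma>v)\le\frac cvf(u\sqrt v),\qquad P_0(\sigma>v)\ge\frac c{5v}.$$
For $u\ge0$, we also have $P_u(\sigma=\infty)\ge cu^2\big(1-c(2u^2+11)\big)$.

**Lemma A.2 (selection).** On $k$ arms and with $m\ge1$, Knockout$(m)$ uses at most $16km$ pulls. The expected difference between the largest mean and the winner's mean is at most $6/\sqrt m$.

For one arm, let $L_n^g=\exp(gW(n)-g^2n/2)$ be the likelihood ratio of mean $g$ to mean $0$ after $n$ pulls.

**Lemma A.3 (likelihood ratios).** There are numbers $\epsilon_K$, tending to $0$ as $K\to\infty$, such that for every bounded stopping rule $\tau$, every $K\ge3$ and every $g>0$,
$$E_0(L_\tau^g-K)_+\le(g\wedge1)^2E_0\tau,\qquad E_0(L_\tau^g\wedge K-1)^2\le K(g\wedge1)^2E_0\tau,\tag{3}$$
$$\int_0^\infty E_0(L_\tau^g-K)_+\frac{2\,dg}{g^3}\le(1+\epsilon_K)\,\kappa\,E_0\tau.\tag{4}$$

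The last lemma concerns an arbitrary algorithm with budget $t$. After relabeling the arms in order of first use, we may assume that it pulls and recommends only arms $a\le t+1$.

Fix $y$ with $\eta=\mathcal D([y,\infty))\le1/2$. Let $\mathbb P_0$ be the law under which the arms have independent means $b_a$ drawn from $\mathcal D(\cdot\mid[0,y))$. Let $N_a$ be the number of pulls of arm $a$, let $S_a$ be the sum of its rewards minus $N_ab_a$, and put $L_a^g=\exp(gS_a-g^2N_a/2)$.

Under $\mathbb P_0$ and given $(b_a)$, each $N_a$ is a bounded stopping rule for the centered rewards of arm $a$, with the other arms acting as randomization. Moreover, $\sum_aN_a=t$.

**Lemma A.4 (converse).** Let $\mathcal E=-\log\mathbb P(\mu_{\hat r_t}<y)$. Then $\mathcal E\le\Psi_t(y)$. Also, for every $K\ge3$,
$$\mathcal E\le(K+2)\eta+Kt\Big(\int_{[y,\infty)}(u\wedge1)\,\mathcal D(du)\Big)^2+\sum_a\mathbb E_0\int_{[y,\infty)}\big(L_a^{u-b_a}-K\big)_+\mathcal D(du).\tag{5}$$

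### A.2 Analysis of the Procedure, Proofs of Proposition 3.1 and Theorem 2.1

Fix a stage. Put $N=\omega^2T$, $\bar n=\lfloor T/\omega\rfloor$ and $M=T/(2\kappa)$, so that $Nc=T/2$. We call the arms alive at depth $n_*$ the *finalists*. All requirements on $\omega$ below depend only on $\epsilon$.

**Step 1: Good arms survive often enough.** Let $q(u)=NP_u(\sigma>\bar n)$ and $z=(u\wedge2)\sqrt T$. By Lemma A.1,
$$q(u)\ge\max\{\omega/10,\ (1-19c)z^2/2\}\qquad(u\ge0).$$
For large $\omega$, the right side is at least $(1-\epsilon)(2+z+z^2/2)=(1-\epsilon)\psi_T(u)$, whatever the value of $z$.

Let $F$ be the event that some arm $a\le N$ has $\mu_a\ge y$ and $\sigma_a>\bar n$. The expected number of such arms is $Q'=\int_{[y,\infty)}q\,d\mathcal D\ge Q$. By independence,
$$\mathbb P(F)\ge1-e^{-Q'}\ge\tfrac12\min\{1,Q'\}.$$

**Step 2: Arms with small means do not trigger the stop.** Choose $\theta>0$ with $f(\theta)\le(1+\epsilon/4)f(0)$, and set
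$$A'_v=\#\{a\le N:\ \sigma_a>v,\ \mu_a\le\theta/\sqrt v\}.$$
This count is nonincreasing in $v$. It is binomial, with mean at most $(1+\epsilon/4)M/v$ by Lemma A.1.

Let $\mathcal G$ be the event that $A'_v\le(1+\epsilon/2)M/v$ at every grid point $v=(1+\epsilon/4)^j\le\bar n$, $j\ge0$. On $\mathcal G$, monotonicity gives
$$A'_n\le(1+\epsilon)M/n\qquad\text{for all }1\le n\le\bar n.\tag{6}$$

At the grid points, $M/v\ge\omega/9$, so $1\le\epsilon M/(8v)$ for large $\omega$. Even if we condition on the mean and the record of any one arm, Chebyshev's inequality bounds the probability of $\mathcal G^c$ by
$$\sum_v\frac{128\,v}{\epsilon^2M}\le\frac C{\epsilon^3\omega},$$
where $C$ is a universal constant. The same bound holds without conditioning. A union bound over the arms that can cause $F$ then yields, for large $\omega$,
$$\mathbb P(F\cap\mathcal G^c)\le\frac C{\epsilon^3\omega}\min\{1,Q'\}\le\frac\epsilon2\,\mathbb P(F).$$

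**Step 3: The knockout is accurate at the relevant scale.** Work on $F\cap\mathcal G$, and let $\mu^*\ge y$ be the largest mean of a finalist.

If $A_{n_*}>(1+\epsilon)M/n_*$, then (6) implies $\mu^*\sqrt{n_*}>\theta$. Otherwise $n_*=\bar n\ge T/(2\omega)$, and $\mu^*\sqrt{n_*}\ge\epsilon/\sqrt{2\omega}$ because $y\ge\epsilon/\sqrt T$.

The knockout uses new rewards. By Lemma A.2 and Markov's inequality, the conditional probability that it loses more than $\epsilon\mu^*$ is at most
$$\frac6{\epsilon\,\omega\,\min\{\theta,\ \epsilon/\sqrt{2\omega}\}},$$
which is at most $\epsilon/2$ for large $\omega$. Together with Steps 1 and 2, this proves Proposition 3.1.

**Step 4: The number of pulls.** Consider stages $0,\dots,k$. First screening pulls cost $\omega^2T_k$ in total.

For $n\ge1$, stage $i$ needs an $(n+1)$-th screening pull only if it has not stopped by depth $n$. It then needs this pull for the arms in $\{a\le\omega^2T_i:\sigma_a>n\}$, and there are at most $(1+\epsilon)T_i/(2\kappa n)$ of them. These sets are nested in $i$, so their union has at most $(1+\epsilon)T_k/(2\kappa n)$ elements. Summing over $n\le T_k$ gives the first term of (2).

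In each stage, $n_*A_{n_*}\le\omega^2T$. This is clear if $n_*=1$, and otherwise it follows from $A_{n_*}\le A_{n_*-1}\le2M/(n_*-1)$. The knockout therefore costs at most $16\omega^4T$. Hence stage $k$ ends by time $t_k$.

**Step 5: Comparison with the oracle.** Let $T\ge1$ now denote the oracle's budget, and let $k$ be the first index with $T_k\ge T$. Since $T_k\le(1+\epsilon)T+\omega$,
$$t_k\le(1+\epsilon)^2\,\frac{T\log T}{2\kappa}+C_\epsilon T.$$
At any time $t\ge t_k$, the recommendation comes from a deterministic stage of size at least $T$.

If $\mathcal D([y,\infty))>1/2$, then $1-e^{-Q}\ge1-e^{-\omega/20}\ge1-\epsilon$ for large $\omega$. Otherwise, concavity and Lemma A.4 give
$$1-e^{-Q}\ge(1-\epsilon)\big(1-e^{-\Psi_T(y)}\big)\ge(1-\epsilon)\pi_T(y).$$
In both cases the success probability is at least $(1-\epsilon)^2\pi_T(y)$. Running **PES** with $\epsilon/3$ in place of $\epsilon$ proves Theorem 2.1. ∎

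### A.3 Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2, part 1.** Lemma A.4 gives the upper bound, since $\eta\psi_T(u)\to x$ uniformly on $I_T$.

For the lower bound, examine the arms one at a time. Discard an arm once its interpolated path $W(v)-uv/2$ has hit $-1$, and always recommend the current arm. For an arm of mean $0$, the hitting time has mean $2/u$ and variance $8/u^3$. For an arm of mean $u$, it is infinite with probability $1-e^{-u}$. Conditionally on being finite, it has the same law as for mean $0$.

Among the first $N=\lfloor(1-\epsilon)Tu/2\rfloor$ arms, consider those that this rule would eventually discard. Their total cost has mean at most $(1-\epsilon+u/2)T$ and variance $O(T/u^2)=o(T^2)$. It is therefore below $T$ with probability $1-o(1)$.

At least one of these $N$ arms is never discarded with probability
$$1-\big(1-\eta(1-e^{-u})\big)^N\to1-e^{-(1-\epsilon)x}.$$
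When both events occur, the recommendation at time $T$ has mean $u$. Let $\epsilon\to0$.

**Proof of Theorem 2.2, part 2.** Take $y=u$ and $K=\sqrt{\log T}$. All $b_a$ equal $0$, so $\mathbb P_0$ does not depend on $u$. Let $D(u)=\sum_a\mathbb E_0(L_a^u-K)_+$. Summing (4) over the arms gives
$$\int_{I_T}\frac{D(u)}{u^2}\,\frac{2\,du}u\le(1+o(1))\kappa t,\qquad\text{while}\qquad\int_{I_T}\frac{2\,du}u=\log T-4\log\log T.$$
Hence some $u\in I_T$ satisfies $\eta D(u)\le(1+o(1))\,2\kappa xt/(T\log T)$.

Since $\eta\le2x/\log^2T$ and $t\ge T$, the first two terms of (5) are
$$(K+2)\eta+2Kx\eta\,t/T=o\big(t/(T\log T)\big).$$
The claim follows. ∎

**Proof of Theorem 2.3.** Assume $E_0\tau<\infty$. Restricting the expectation to $\{\tau>n\}$ gives
$$E_0(L^u_{\tau\wedge n}-K)_+\ge P_u(\tau>n)-KP_0(\tau>n)\xrightarrow[n\to\infty]{}P_u(\tau=\infty).\tag{7}$$
The inequality follows from (4) and Fatou's lemma, on letting $K\to\infty$.

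For sharpness, subtract a small $z>0$ from every reward, apply Algorithm 1, and let $\tau=\lceil\sigma\rceil$. By Lemma A.1, as $z\to0$,
$$E_0\tau\le2+c\int_1^\infty f(-z\sqrt v)\frac{dv}v\le\frac{2c}\kappa\log\frac1z+O(1),$$
$$\int_z^1P_u(\tau=\infty)\frac{2\,du}{u^3}\ge c(1-13c)\int_z^1\frac{2(u-z)^2}{u^3}\,du=2c(1-13c)\log\frac1z-O(1).$$
Let $z\to0$ and then $c\to0$. ∎

### A.4 Proof of Theorem 2.4

**Step 1: The constant.** The rule just constructed shows that $c_\alpha>0$. By (3) and (7), $P_u(\tau=\infty)\le(u\wedge1)^2E_0\tau$, so $c_\alpha<\infty$ when $p\ne2$. When $p=2$, Theorem 2.3 and monotone convergence give $c_{1/2}=\kappa$.

**Step 2: An algorithm attaining the limit.** Fix $\epsilon\in(0,1)$ and a pair $(z,\tau)$ in (1), and let $\Lambda$ be its ratio. Group the pulls of each arm into blocks of size $k$, where
$$k=1\ \text{ if }p\le2,\qquad k=\big\lfloor((1-\epsilon)z\zeta/y)^2\big\rfloor\ \text{ if }p>2.$$
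A block average has noise level $\zeta'=\zeta/\sqrt k$. In both cases $\zeta'\to\infty$, and eventually $(1-\epsilon)z\zeta'\ge y$. The number of available blocks is
$$t'=\lfloor t/k\rfloor\sim x\,((1-\epsilon)z)^d\,(\zeta')^p.$$
Measure rewards in units of $\zeta'$. The mean of a fresh arm then tends to $0$ in probability.

Fix a large integer $n$, and run $\tau\wedge n$ on $\lfloor(1-\epsilon)t'/E_0\tau\rfloor$ arms. The function $u\mapsto E_u(\tau\wedge n)$ is bounded and continuous, so the expected cost per arm tends to $E_0(\tau\wedge n)\le E_0\tau$. By Chebyshev's inequality, the total cost is at most $(1-\epsilon/2)t'$ with probability tending to one. We give up if it exceeds this amount.

At most $t'/n$ arms then have $\tau>n$. Run Knockout$(\lceil\sqrt n\rceil)$ on them. By Lemma A.2, if $n$ is large enough, this costs at most $\epsilon t'/2$ and loses more than $\epsilon z$ with probability at most $\epsilon$.

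The number of arms with mean at least $z$ and $\tau=\infty$ is binomial, and its expectation tends to $(1-\epsilon)^{1+d}x\Lambda$. Therefore
$$\liminf\pi_t(y)\ge1-\exp\big(-(1-\epsilon)^{1+d}x\Lambda\big)-\epsilon.$$
Let $\epsilon\to0$ and $\Lambda\to c_\alpha$.

**Step 3: A positive baseline does not help.** For the converse, work in units of $\zeta$. The level is $\vartheta=y/\zeta\to0$, and the reservoir above that level is $\zeta^{-p}\nu$. Also, $\eta=y^{-p}\to0$ and $t\sim x\zeta^p\vartheta^d$.

We claim that for every stopping rule $\tau$ and every $b\in[0,\vartheta)$,
$$\int_\vartheta^\infty P_{u-b}(\tau=\infty)\,\nu(du)\le c_\alpha\vartheta^{-d}E_0\tau.\tag{8}$$
In the variable $g=u-b$, the measure on the left is $\chi(g)\nu(dg)$, where
$$\chi(g)=\Big(\frac g{g+b}\Big)^p\mathbf 1\{g\ge\vartheta-b\}.$$
For $p\le2$, the claim follows from $\chi\le1$.

For $p>2$, the function $\chi$ is nondecreasing, so $\chi(g)=\int\mathbf 1\{z\le g\}\,d\chi(z)$. By (1), the left side of (8) is at most $c_\alpha E_0\tau$ times
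$$\int z^{2-p}\,d\chi(z)=(p-2)\int_\vartheta^\infty(u-b)u^{-p}\,du\le\vartheta^{2-p}.$$
This proves (8).

**Step 4: From large likelihood ratios to survival.** We show that for every $\epsilon>0$ there is $K$ such that, for all bounded $\tau$ and all $0\le b<\vartheta\le1$,
$$\int_\vartheta^\infty E_0(L_\tau^{u-b}-K)_+\,\nu(du)\le(c_\alpha+\epsilon)\,\vartheta^{-d}E_0\tau.\tag{9}$$
For $p=2$, this follows from (4) and $\chi\le1$.

Suppose $p\ne2$, and take $R>1$. Put $g_0=\vartheta/R$ if $p>2$, and $g_0=1/R$ if $p<2$. By (3), the gaps $g=u-b$ outside $J=[g_0,R^2g_0]$ contribute at most $o_R(1)\,\vartheta^{-d}E_0\tau$ as $R\to\infty$. For $p>2$, the factor $o_R(1)$ can be taken as $R^{-2}+\frac p{p-2}R^{2-p}$. For $p<2$, use $\chi\le1$ and the $\nu$-integrability of $(g\wedge1)^2$.

Let $K'=K^{1/R^2}$ and $\mathcal F=\{L_\tau^{g_0}>K'\}$. For $g\in J$, we have $\log L_\tau^{g_0}\ge(g_0/g)\log L_\tau^g$. Thus $\{L_\tau^g>K\}\subset\mathcal F$, and
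$$E_0(L_\tau^g-K)_+\le P_g(\mathcal F).$$
By Wald's identities, $E_0[L_\tau^{g_0}-1-\log L_\tau^{g_0}]=g_0^2E_0\tau/2$. Markov's inequality gives
$$P_0(\mathcal F)\le\frac{g_0^2\,E_0\tau}{2(K'-1-\log K')}.$$

Define a new rule $\tau'$, equal to $\tau$ outside $\mathcal F$. On $\mathcal F$, continue until the interpolated process $\log L^{g_0}$ has fallen by $R$ from its value at $\tau$. Under $P_0$, this continuation costs at most $2R/g_0^2+1$ pulls in expectation. Under $P_g$ with $g\ge g_0$, it never ends with probability at least $1-e^{-R}$. Hence, for $g\in J$,
$$E_0\tau'\le\Big(1+\frac{R+1}{K'-1-\log K'}\Big)E_0\tau,\qquad E_0(L_\tau^g-K)_+\le\frac{P_g(\tau'=\infty)}{1-e^{-R}}.$$
Apply (8) to $\tau'$. Choosing $R$ large and then $K$ large proves (9).

**Step 5: Conclusion.** Apply (9) to each $N_a$, conditionally on $(b_a)$. The last term of (5) is then at most $(c_\alpha+\epsilon)t\zeta^{-p}\vartheta^{-d}$, which tends to $(c_\alpha+\epsilon)x$.

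The first term of (5) tends to zero. For $p\ne2$, the Cauchy–Schwarz inequality bounds the second term by
$$K\eta\,t\zeta^{-p}\int_\vartheta^\infty(u\wedge1)^2\,\nu(du)=O(\eta).$$
For $p=2$, it is at most $Kt(2\zeta^{-2}/\vartheta)^2=O(y^{-2})$.

These bounds do not depend on the algorithm. Hence $\limsup\pi_t(y)\le1-e^{-(c_\alpha+\epsilon)x}$ for every $\epsilon>0$. ∎

## B Proofs of Technical Lemmas

**Proof of Lemma A.1.** Monotonicity in $u$ follows by using the same centered Brownian path and the same uniform variable for the initial coin.

By time inversion, $X_s=sW(1/s)$ is a standard Brownian motion started at $u$. Fix $s=1/v$. Let $H_s=h(s,X_s)$, and let $\mathcal S$ be the event that $X_{s'}>\sqrt{s'}$ for all $s'\in[s,1]$. Then
$$P_u(\sigma>v)=E_u[\min\{1,cH_1\};\mathcal S].$$
Stopping the martingale $X_{s'}^2-s'$ at the boundary gives
$$E_u[H_1;\mathcal S]=E_uH_s=s\,f(u/\sqrt s).$$
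This proves the upper bound.

For the lower bounds, write $z=x-\sqrt s$, and consider $U(s,x)=(x^2-s)\big(z^2+5(1-s)\big)$ on the region $z\ge0$, $0<s\le1$. There $xz\le x^2-s$, so
$$\big(\partial_s+\tfrac12\partial_x^2\big)U=-(x^2-s)\Big(4+\frac z{\sqrt s}\Big)+4xz\le0.$$
Thus $U$ evaluated along the stopped path is a nonnegative supermartingale. It follows that
$$E_u[H_1(X_1-1)^2;\mathcal S]\le E_u[H_s(X_s^2+5)].$$
Using $H_1\le2(X_1-1)^2+1$ and $\min\{1,w\}\ge w-w^2$, we obtain
$$P_u(\sigma>v)\ge c\,E_u\big[H_s\big(1-c(2X_s^2+11)\big)\big].$$
Letting $s\to0$ gives the bound on $P_u(\sigma=\infty)$. For $u=0$, the right side is at least $cs(\phi(1)-6c)\ge cs/5$. ∎

**Proof of Lemma A.2.** If round $j$ takes place, it involves at most $2k2^{-j}$ arms, each pulled at most $2m(3/2)^j$ times. The total is at most $16km$.

Follow the path of the bracket from the best arm to the final. In a match with $n$ pulls per arm, the mean of the arm on this path decreases in expectation by at most $\sup_{\Delta\ge0}\Delta e^{-n\Delta^2/4}\le n^{-1/2}$. Summing over rounds gives at most $m^{-1/2}\sum_j(2/3)^{j/2}\le6/\sqrt m$. ∎

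**Proof of Lemma A.3.** Write $L=L_\tau^g$ and $\ell(L)=L-1-\log L$, so that $E_0\ell(L)=g^2E_0\tau/2$. The elementary inequalities
$$(L-K)_+\le2\ell(L),\qquad(L\wedge K-1)^2\le2K\ell(L)$$
give (3) for $g\le1$. For $g>1$, bound the two left sides by $L$ and by $(K-2)L+1$, respectively. Both vanish when $\tau=0$, and $E_0[L;\tau\ge1]=P_0(\tau\ge1)\le E_0\tau$. This completes (3).

For (4), set $G(z)=0$ for $z\le1$, and
$$G(z)=(z^2-1)\int_1^z\frac{2\,(1-\kappa w\phi(w))}{(w^2-1)^2\,\phi(w)}\,dw\qquad(z>1).$$
The function $w\phi(w)$ attains its maximum $1/\kappa$ at $w=1$. The integrand is therefore nonnegative and bounded near $1$. Thus $G\ge0$, and $G$ is $C^1$ and piecewise $C^2$. For $z>1$,
$$\phi(z)\big[(z^2-1)G'(z)-2zG(z)\big]=2\,(1-\kappa z\phi(z)).$$
Differentiating this identity yields
$$G''-zG'+2G=2\kappa\,\mathbf 1\{z>1\}\qquad(z\ne1).\tag{10}$$
As $z\to\infty$, l'Hôpital's rule gives $G(z)\sim2/(z^3\phi(z))$, and the identity above then gives $\phi(z)G'(z)\to0$.

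Define the potential $V(v,w)=vG(w/\sqrt v)$, with $V(0,0)=0$. By (10), $(\partial_v+\frac12\partial_w^2)V\le\kappa$ away from the curve $w=\sqrt v$. Since $V$ is $C^1$ across this curve, Itô's formula has no local-time term. Localization and Fatou's lemma give
$$\mathbb E\,V(n+1,w+Z)\le V(n,w)+\kappa\qquad(n\ge1).$$
For the first pull, multiply (10) by $\phi$ and integrate, which gives $\mathbb E\,V(1,Z)=\kappa\,\mathbb P(Z>1)\le\kappa$. Consequently
$$E_0V(\tau,W(\tau))\le\kappa E_0\tau.\tag{11}$$

It remains to compare $V$ with the integral in (4). For $n\ge1$ and $z=W(n)/\sqrt n$, a change of variables gives
$$\int_0^\infty(L_n^g-K)_+\frac{2\,dg}{g^3}=nJ_K(z),\qquad J_K(z)=\int_0^\infty\big(e^{wz-w^2/2}-K\big)_+\frac{2\,dw}{w^3}.$$
We have $J_K(z)=0$ for $z\le\sqrt{2\log K}$. For larger $z$, the integrand vanishes when $w\le1/z$, so
$$J_K(z)\le e^{z^2/2}\int_{1/z}^\infty e^{-(w-z)^2/2}\frac{2\,dw}{w^3}\sim\frac2{z^3\phi(z)}\qquad(z\to\infty).$$
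For the equivalence, the range $w\le z/2$ contributes at most $z^2e^{-z^2/8}$ to the integral, and dominated convergence applies to the rest.

This upper bound does not depend on $K$ and is asymptotic to $G(z)$. Hence $J_K\le(1+\epsilon_K)G$ everywhere, with $\epsilon_K\to0$. Combining this with (11) proves (4). ∎

**Proof of Lemma A.4.** Generate the reservoir as follows. Draw each $b_a$, and independently, with probability $\eta$, replace it by a draw from $\mathcal D(\cdot\mid[y,\infty))$. Given $(b_a)$, the likelihood ratio of the observations with respect to $\mathbb P_0$ is $\prod_a\Pi_a$, where
$$\Pi_a=1-\eta+\int_{[y,\infty)}L_a^{u-b_a}\,\mathcal D(du).$$
The algorithm fails exactly when the mean of the recommended arm was not replaced. Therefore
$$\mathbb P(\mu_{\hat r_t}<y)=(1-\eta)\,\mathbb E_0\prod_{a\ne\hat r_t}\Pi_a.$$
Jensen's inequality and $\eta\le1/2$ give
$$\mathcal E\le2\eta-\mathbb E_0\sum_{a\ne\hat r_t}\log\Pi_a.\tag{12}$$

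For the first bound, let $\eta_0=\mathcal D([y,2])$, taken as zero if $y>2$, and let $\eta_1=\eta-\eta_0$. Drop the contribution of $u>2$ from $\Pi_a$ and use concavity of the logarithm:
$$\log\Pi_a\ge(1-\eta_0)\log\Big(1-\frac{\eta_1}{1-\eta_0}\Big)+\int_{[y,2]}\log L_a^{u-b_a}\,\mathcal D(du).$$
The first term is at least $-2\eta_1$.

We have $0\le u-b_a\le u$, which is where nonnegativity of the reservoir is used. Wald's identities give $\mathbb E_0[S_a\mid(b_{a'})]=0$ and $\mathbb E_0\sum_aS_a^2=t$. Hence
$$-\mathbb E_0\sum_{a\ne\hat r_t}\log L_a^{u-b_a}\le\frac{tu^2}2+u\,\mathbb E_0|S_{\hat r_t}|\le\frac{tu^2}2+u\sqrt t.$$
The sum in (12) has $t$ terms, so
$$\mathcal E\le2\eta+2t\eta_1+\int_{[y,2]}\Big(\frac{tu^2}2+u\sqrt t\Big)\mathcal D(du)\le\Psi_t(y).$$

For (5), put
$$Y_a=\int_{[y,\infty)}\big(L_a^{u-b_a}\wedge K-1\big)\,\mathcal D(du)\in[-\eta,K\eta].$$
Then $\log\Pi_a\ge\log(1+Y_a)\ge Y_a-Y_a^2$. Restoring the term $a=\hat r_t$ in (12) costs at most $K\eta$, so
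$$\mathcal E\le(K+2)\eta+\sum_a\mathbb E_0Y_a^2-\sum_a\mathbb E_0Y_a.$$
Conditionally on the $b_a$, Minkowski's inequality and (3) bound the first sum by $Kt\big(\int_{[y,\infty)}(u\wedge1)\,d\mathcal D\big)^2$. Each likelihood ratio has mean one, so
$$-\mathbb E_0Y_a=\mathbb E_0\int_{[y,\infty)}\big(L_a^{u-b_a}-K\big)_+\,\mathcal D(du).$$
This proves (5). ∎
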